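\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\title{Higher Order Interpolatory Decomposition of diffusion data in rough media from a few random sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\mode}[1]{\times_{#1}}
\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\define}{\equiv}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{remark}{Remark}

\begin{document}
\maketitle

\begin{abstract}
The data of a diffusion experiment form a tensor indexed by source, receiver and time. We show that an interpolatory Tucker decomposition of this tensor can be computed from a few randomly placed point sources, without knowing the medium. The equation is posed in $D\ge2$ space dimensions, with Dirichlet conditions and bounded, measurable, uniformly elliptic, time-independent coefficients. Sources and receivers range over compact subsets of two separated open regions of the domain. Let $L=\log(1/\eps)$. We draw $\bigO(L^{D-1}\log^{D+1}L)$ points uniformly from each open region, and record the fibers through these points at $\bigO(L\log L)$ fixed times in $(0,2L)$, with errors at most $\eps$. With high probability, an explicit formula then returns every entry with time in $(0,1]$ to within $\eps^{1-o(1)}$. No smoothness, incoherence or unique continuation is assumed. Up to powers of $\log L$, the ranks of the decomposition are optimal in the worst case, and so is the number of sources among representations by fibers with coefficients of total size at most $1/\eps$. The proof rests on a sampling inequality for function spaces with a mean value inequality, which also yields CUR decompositions of separated blocks of elliptic Green's functions, and of parabolic ones with time-dependent coefficients.
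\end{abstract}

\section{Introduction and motivation}
Some tensors are expensive because every slice is a separate physical experiment. In hydraulic or optical tomography, a medium is excited at a source $x$ and the response $G(x,y,t)$ is recorded at a receiver $y$ and a time $t$. One would like to carry out a few of these experiments and infer the outcome of all the others.

The Higher Order Interpolatory Decomposition (HOID) of Saibaba~\cite{hoid} approximates a tensor in Tucker format with factors made of its own fibers. The last application in~\cite{hoid} is the tensor $G$. It is asserted there, on the evidence of an experiment with constant coefficients, that $G$ has low rank when sources and receivers are separated. It is also proposed that the selected fibers could guide the acquisition of the data. Two difficulties stand in the way. First, real media are rough, so $G$ may be only H\"older continuous in $x$ and $y$, and polynomial expansions do not give rapid convergence. Second, the medium is unknown, so there is no tensor to pivot on until the experiments have been done.

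This paper shows that pivoting is unnecessary, provided that sources can be placed anywhere in open neighborhoods of the sets of interest. For every fixed medium, about $\log^{D-1}(1/\eps)$ \emph{uniformly random} sources determine the whole tensor to accuracy $\eps$ in the maximum norm, through a formula that depends on the medium only by way of a bound on its contrast.

\textbf{Related Work:} The error bounds of~\cite{hoid} have been made independent of the tensor size by Cortinovis and Kressner~\cite{ck} and by Zhang, Fornace and Lindsey~\cite{zfl}. Their selection rules need access to the tensor. Fibers that are chosen uniformly at random have been analyzed under incoherence assumptions, by Chiu and Demanet~\cite{chiu} for matrices and by Cai et al.~\cite{cai} for tensors. Our last algebraic step is a skeleton with a truncated pseudo-inverse, as in~\cite{gtz,chiu}, but we have no incoherence bound at our disposal.

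For elliptic operators with bounded measurable coefficients, Bebendorf and Hackbusch~\cite{bh} proved that separated blocks of the Green's function have $\eps$-rank $\bigO(L^{D+1})$, where $L=\log(1/\eps)$. The best bound that we know of is $\bigO(L^{D})$, due to Ma~\cite{ma}. For parabolic operators with time-dependent coefficients, Boull\'e, Kim, Shi and Townsend~\cite{bkst} obtained $\bigO(L^{D+3})$. Algorithms that learn such operators from experiments are given in~\cite{bkst,bht,so}. They recover the near field too, which we do not, but they use spatially distributed excitations rather than single point sources.

Our main tool resembles an estimate for the propagation of smallness. Such estimates are known for Lipschitz coefficients~\cite{lm}. For rough coefficients and $D\ge3$, a nonzero solution can vanish on an open set~\cite{miller}, so that route is closed. We use instead the trace and determinant argument of Li~\cite{li}, which gives the sharp growth rate for the dimension of spaces of solutions of polynomial growth; see also Colding and Minicozzi~\cite{cm}. We combine it with a leave-one-out count of the type used in sample compression and geometric random sampling~\cite{fw,gw}.

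\textbf{Contributions:} 1) We prove that $\bigO(L^{D-1}\log^{D+1}L)$ random sources on each side and $\bigO(L\log L)$ fixed times give a decomposition of $G$ with maximum error $\eps^{1-o(1)}$, even if the data have errors of size $\eps$ (Theorem~\ref{thm:main}). The coefficients are bounded, measurable and independent of time, and the source and receiver regions are separated open subsets of the domain. To our knowledge, no polylogarithmic guarantee for random point sources was known in rough media. 2) The theorem follows from a sampling inequality that holds in every function space with a mean value inequality (Theorem~\ref{thm:sampling}). The new idea is to localize Li's argument to the set that the samples do not yet control, and to shrink that set by sampling again. 3) The same tools give random CUR decompositions in the elliptic case and in the parabolic case with time-dependent coefficients. For these scalar equations they lower the ranks quoted above to $\bigO(L^{D-1})$ and $\bigO(L^{D+1})$ (Corollary~\ref{cor:cur}). 4) The free heat kernel shows that our ranks are optimal up to powers of $\log L$. The same is true of the number of sources, among representations by fibers with coefficients of total size at most $1/\eps$ (Theorem~\ref{thm:lower}). We also show that the five-way reshaping of the data considered in~\cite{hoid} does not have polylogarithmic ranks in general.

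Section~\ref{sec:math} collects the preliminaries. Section~\ref{sec:main} presents the algorithm and its analysis, and Section~\ref{sec:ex} contains the examples that give the lower bounds.

\section{Mathematical preliminaries}\label{sec:math}
Throughout, $0<\eps\le e^{-3}$ and $L\define\log(1/\eps)$. The measure of a set $B$ is $|B|$. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the dimension, the contrast $\lambda$, the mean value constant $C_0$, the fixed sets $X,Y,X_0,Y_0$ and the parameter $p$, all introduced below. They do not depend on $\eps$, or on the medium in any other way.

\subsection{Background on tensors}
We treat a function of $(x,y,t)$ as a tensor of order three, so that our results apply to any grid of sources, receivers and times. A fiber is obtained by fixing two arguments. A function has Tucker ranks at most $(r_1,r_2,r_3)$ if it has the form
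\[
(\ten{G}\mode{1}\mat{C}_1\mode{2}\mat{C}_2\mode{3}\mat{C}_3)(x,y,t)\define\sum_{\alpha,\beta,\gamma}\ten{G}_{\alpha\beta\gamma}\,\mat{C}_1(x;\alpha)\,\mat{C}_2(y;\beta)\,\mat{C}_3(t;\gamma),
\]
with a core $\ten{G}$ of size $r_1\times r_2\times r_3$. In the HOID the columns of the factors are fibers. We keep fibers in the source and receiver modes, and use a fixed piecewise polynomial basis in time, so the decomposition is hybrid in the sense of~\cite{begovic}. For a matrix $\mat{U}$, let $\mat{U}_\eps$ be obtained by discarding the singular values that are at most $\eps$, and let $\mat{U}_\eps^\dagger$ be the pseudo-inverse of $\mat{U}_\eps$.

\subsection{Interpolatory decomposition}
From any finite list of vectors in $\C^k$ one can select at most $k$ vectors in terms of which all the others have coefficients of modulus at most $1$. It suffices to take a basis of their span with maximal volume and apply Cramer's rule. This is the interpolatory decomposition with parameter $f=1$~\cite{ge,hoid}. It has a probabilistic consequence.

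\begin{lemma}\label{lem:loo}
Let $0<|X|<\infty$, let $\varphi:X\to\C^k$ be measurable, and let $x_1,\dots,x_m$ be independent and uniform on $X$. Let $B$ be the set of $x\in X$ for which $\varphi(x)$ is not of the form $\sum_jc_j\varphi(x_j)$ with $\sum_j|c_j|\le k$. Then $\E|B|\le k|X|/(m+1)$.
\end{lemma}
\begin{proof}
Draw one more point $x_{m+1}$. By the interpolatory decomposition, at most $k$ of the $m+1$ vectors $\varphi(x_j)$ fail to be such a combination of the other $m$. By symmetry, the last one fails with probability at most $k/(m+1)$. This probability equals $\E|B|/|X|$.
\end{proof}

\subsection{Diffusion in rough media}\label{sec:pde}
Let $\Omega\subseteq\R^D$ be open, with $D\ge2$, and let $\lambda\ge1$. A \emph{medium} consists of measurable real coefficients on $\Omega$ with
\[
\lambda^{-1}\le S\le\lambda,\qquad \kappa=\kappa^T,\qquad \lambda^{-1}\mat{I}\preceq\kappa\preceq\lambda\mat{I},\qquad 0\le a\in L^\infty(\Omega).
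\]
Let $G(x,y,t)$ be the Green's function of $S\,\partial_t-\nabla\cdot\kappa\nabla+a$ with zero Dirichlet data, that is, the response at $y$ and time $t$ to a unit impulse at $x$ and time $0$. It is continuous for $t>0$ and symmetric in $x$ and $y$. It extends analytically to $\re t>0$, and satisfies the Gaussian bound~\cite{aronson,davies,cs}
\[
|G(x,y,t)|\le C|t|^{-D/2}e^{-c|x-y|^2/|t|},\qquad |\arg t|\le\pi/4,
\]
with constants that depend only on $D$ and $\lambda$.

Fix bounded open sets $X,Y\subset\Omega$ at a positive distance from each other, and nonempty compact sets $X_0\subset X$ and $Y_0\subset Y$. We wish to recover $G$ on $X_0\times Y_0\times(0,1]$. Other time horizons reduce to this one by rescaling. On $X\times Y$ the Gaussian bound gives
\begin{equation}\label{eqn:sector}
|G(x,y,t)|\le Ce^{-c/|t|},\qquad |\arg t|\le\pi/4 .
\end{equation}
For $z=1+\mathrm{i}\omega$ define $M_z(x,y)\define\int_0^\infty e^{-zt}G(x,y,t)\,dt$. Rotate the path of integration to the ray $\arg t=-(\pi/4)\operatorname{sign}\omega$. There $\re(zt)\ge|t|(1+|\omega|)/\sqrt2$, so~\eqref{eqn:sector} yields
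\begin{equation}\label{eqn:decay}
|M_z(x,y)|\le Ce^{-c\sqrt{|\omega|}}\qquad\text{on }X\times Y .
\end{equation}
For $y\in Y$, the function $u=M_z(\cdot,y)$ is a weak solution in $X$ of
\begin{equation}\label{eqn:freq}
-\nabla\cdot\kappa\nabla u+(a+zS)u=0 .
\end{equation}
Indeed, the integral over $t_1\le t\le t_2$ solves this equation with right-hand side $S[e^{-zt_1}G(\cdot,y,t_1)-e^{-zt_2}G(\cdot,y,t_2)]$. By~\eqref{eqn:sector} this tends to zero uniformly on $X$ as $t_1\to0$ and $t_2\to\infty$, and Caccioppoli's inequality gives convergence in $H^1_{\rm loc}(X)$. In the same way $M_z(x,\cdot)$ solves~\eqref{eqn:freq} in $Y$.

\subsection{Mean value spaces}\label{sec:mv}
We consider two geometries at once. The first is $\R^D$ with the Euclidean distance, for which we put $Q=D$. The second is $\R^D\times\R$ with the distance $\max\{|x-x'|,|t-t'|^{1/2}\}$, for which we put $Q=D+2$. Let $X$ be a bounded open set in either geometry. A linear space $\HH\subset L^2(X)$ of continuous complex functions is a \emph{mean value space} with constant $C_0$ if
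\begin{equation}\label{eqn:mv}
|u(x)|^2\le C_0\,\rho^{-Q}\int_{B(x,\rho)}|u|^2\qquad\text{for all }u\in\HH\text{ and all balls }B(x,\rho)\subset X .
\end{equation}
Convergence in $L^2(X)$ then implies locally uniform convergence. Hence the closure of $\HH$ is a mean value space with the same constant, and we always take $\HH$ to be closed.

\begin{lemma}\label{lem:mv}
For $\re z\ge0$, the weak solutions of~\eqref{eqn:freq} that lie in $L^2(X)$ form a mean value space, with a constant that depends only on $D$ and $\lambda$.
\end{lemma}
\begin{proof}
Let $v=(|u|^2+\eta^2)^{1/2}$ with $\eta>0$, and let $\phi\ge0$ be a test function. Testing~\eqref{eqn:freq} with $\phi\bar u/v$ and taking real parts gives
\[
\int\kappa\nabla v\cdot\nabla\phi+\int\frac{\phi}{v}\,\big(\kappa\nabla u\cdot\nabla\bar u-\kappa\nabla v\cdot\nabla v\big)=-\int\re(a+zS)\,\frac{\phi|u|^2}{v}\le0 .
\]
The second integral is nonnegative because $\nabla v=\re(\bar u\nabla u)/v$. So $v$ is a subsolution for $-\nabla\cdot\kappa\nabla$. The local boundedness theorem~\cite[Theorem 8.17]{gt} bounds $v$ as in~\eqref{eqn:mv}, and we let $\eta\to0$. The real and imaginary parts of $u$ then solve equations with locally bounded right-hand sides, so they are continuous~\cite[Theorem 8.24]{gt}.
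\end{proof}

In the second geometry, the corresponding theorem of Moser~\cite{moser} gives~\eqref{eqn:mv} for the weak solutions of $\partial_tu=\nabla\cdot\kappa(x,t)\nabla u$ and of the adjoint equation. The constant again depends only on $D$ and $\lambda$.

\section{Interpolatory decomposition from random fibers}\label{sec:main}
\subsection{Algorithm}
The algorithm transforms the measured fibers in time, forms a skeleton approximation at each frequency, and transforms back. It involves two constants $C_t\ge1$ and $C_m$, which are fixed in the proof of Theorem~\ref{thm:main}.

Let $P$ be the power of two in $[L,2L)$, and let $t_*$ be the largest power of two not exceeding $1/(C_tL)$. Divide $(t_*,P]$ into intervals of the form $(2^j,2^{j+1}]$, and place $\lceil C_tL\rceil$ Chebyshev points of the first kind in each. This gives times $t_1,\dots,t_n$ with $n=\bigO(L\log L)$. Let $b_l$ be the Lagrange polynomial of $t_l$ on its own interval, extended by zero. The frequencies and weights are
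\[
z_k\define1+\frac{2\pi\mathrm{i}k}{P},\qquad q_{kl}\define\int_0^Pe^{-z_kt}b_l(t)\,dt,\qquad |k|\le F\define\lceil C_tL^3\rceil .
\]

\begin{algorithm}
\begin{algorithmic}[1]
\REQUIRE Accuracy $\eps$, regions $X\supset X_0$ and $Y\supset Y_0$, and $m=\lceil C_mL^{D-1}\log^{D+1}L\rceil$.
\STATE Draw $x_1,\dots,x_m$ from $X$ and $y_1,\dots,y_m$ from $Y$, uniformly and independently.
\STATE Measure the fibers $\mat{C}_1(x;i,l)\approx G(x,y_i,t_l)$ for $x\in X_0$ and $\mat{C}_2(y;j,l)\approx G(x_j,y,t_l)$ for $y\in Y_0$, and the subtensor $\ten{T}(j,i,l)\approx G(x_j,y_i,t_l)$.
\FOR{$k=-F,\dots,F$}
\STATE Form $\mat{U}_k=\sum_lq_{kl}\ten{T}(:,:,l)$ and $\mat{W}_k=(\mat{U}_k)_\eps^\dagger$.
\ENDFOR
\STATE For the indices $l''$ with $t_{l''}\le1$, set $\mat{C}_3(t;l'')=b_{l''}(t)$ and
\[
\ten{G}_{(i,l),(j,l'),l''}\define\re\,\frac1P\sum_{|k|\le F}e^{z_kt_{l''}}\,q_{kl}\,q_{kl'}\,\mat{W}_k(i,j).
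\]
\RETURN $\widehat G=\ten{G}\mode{1}\mat{C}_1\mode{2}\mat{C}_2\mode{3}\mat{C}_3$.
\end{algorithmic}
\caption{HOID from random sources}
\label{alg:main}
\end{algorithm}

By symmetry, $G(\cdot,y_i,t)$ is the response to a source at $y_i$. Step 2 therefore consists of $2m$ experiments, each with a single point source.

\subsection{A sampling inequality}
In this subsection $X$ is a bounded open set in either geometry of Section~\ref{sec:mv}, $X_0\subset X$ is compact and nonempty, $\HH$ is a mean value space, and $\|\cdot\|$ is the norm of $L^2(X)$. Let $s_0$ be the smaller of $1$ and the distance from $X_0$ to the complement of $X$. For $0<s\le s_0$ put $X_s\define\{x:\dist(x,X_0)<s\}\subset X$.

Suppose that the functions of $\HH$ are already under control outside a set $B$. The next lemma says that the number of directions that remain uncontrolled is proportional to the \emph{measure} of $B$. For $B=X$ its proof is the argument of Li~\cite{li}, carried out on a fixed domain.

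\begin{lemma}\label{lem:dim}
There are constants $C_1,C_2\ge1$, depending only on $Q$, $C_0$ and $|X|$, with the following property. Let $N$ be a Hilbert norm on $\HH$, equivalent to $\|\cdot\|$, with $N(u)\ge\eps\|u\|$. Let $0<2w<s\le s_0$ and $\tau\ge1$, and let $B\subseteq X$ be a measurable set such that
\begin{equation}\label{eqn:control}
|u(x)|\le\tau N(u)\qquad\text{for all }u\in\HH\text{ and }x\in X_s\setminus B .
\end{equation}
Then there are a subspace $V\subset\HH$ and a linear map $\Pi:\HH\to V$ such that
\[
\dim V\le C_1L^{Q-1}w^{-Q}|B|,\qquad |u(x)-(\Pi u)(x)|\le C_2w^{-Q/2}\tau N(u)\quad\text{for }x\in X_{s-2w}.
\]
\end{lemma}
\begin{proof}
Let $\nu=\lceil L\rceil$. For $i=0,\dots,\nu$ put $s_i'=s-w+iw/\nu$ and $A_i(u)=\int_{X_{s_i'}}|u|^2$. Let $\theta=2e^2\max\{1,|X|\}\tau^2$. Consider a subspace $V'$ of finite dimension $k\ge1$ on which $A_0\ge\theta N^2$. We bound $k$ by estimating a sum of traces from both sides.

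\paragraph{1. Lower bound on the traces} On $V'$ we have
\[
\theta N^2\le A_0\le\dots\le A_\nu\le\eps^{-2}N^2 .
\]
Represent these forms by positive definite matrices $\mat{A}_i$ in a basis of $V'$. Since $\theta\ge1$,
\[
\prod_{i<\nu}\det(\mat{A}_{i+1}^{-1}\mat{A}_i)=\det(\mat{A}_\nu^{-1}\mat{A}_0)\ge\eps^{2k}.
\]
The left side is a product of $\nu k$ positive eigenvalues. Their arithmetic mean is at least their geometric mean, so
\begin{equation}\label{eqn:tracelow}
\frac1\nu\sum_{i<\nu}\operatorname{trace}(\mat{A}_{i+1}^{-1}\mat{A}_i)\ge k\,\eps^{2/\nu}\ge e^{-2}k .
\end{equation}

\paragraph{2. Upper bound on the traces} Using a basis of $V'$ that is orthonormal for $A_{i+1}$, we find
\[
\operatorname{trace}(\mat{A}_{i+1}^{-1}\mat{A}_i)=\int_{X_{s_i'}}K_i,\qquad K_i(x)\define\max\{|u(x)|^2:u\in V',\ A_{i+1}(u)\le1\}.
\]
If $A_{i+1}(u)\le1$ then $N(u)^2\le1/\theta$. Hence $K_i\le\tau^2/\theta$ on $X_s\setminus B$, by~\eqref{eqn:control}. On $B$ we use~\eqref{eqn:mv}. If $d(x)=\dist(x,X_0)<s_i'$, the ball of radius $s_{i+1}'-d(x)$ about $x$ lies in $X_{s_{i+1}'}$, so $K_i(x)\le C_0(s_{i+1}'-d(x))^{-Q}$. As $i$ runs through the indices with $d(x)<s_i'$, these radii are at least $w/\nu,2w/\nu,\dots$. Since $Q\ge2$, the sum of $K_i(x)$ over these indices is at most $2C_0(\nu/w)^Q$. Together with~\eqref{eqn:tracelow} this gives
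\[
e^{-2}k\le|X|\tau^2/\theta+2C_0\nu^{Q-1}w^{-Q}|B| .
\]
The first term on the right is at most $e^{-2}/2\le e^{-2}k/2$. Therefore $k\le4e^2C_0\nu^{Q-1}w^{-Q}|B|$.

\paragraph{3. The projector} The form $A_0$ is represented by a bounded self-adjoint operator on the Hilbert space $(\HH,N)$. Let $V$ be its spectral subspace for $[\theta,\infty)$, and let $\Pi$ be the $N$-orthogonal projector onto $V$. Steps 1 and 2 apply to every finite-dimensional subspace of $V$, which gives the bound on $\dim V$. Moreover $A_0(u-\Pi u)\le\theta N(u)^2$. For $x\in X_{s-2w}$ the ball $B(x,w)$ lies in $X_{s-w}$, and~\eqref{eqn:mv} gives $|u(x)-(\Pi u)(x)|^2\le C_0w^{-Q}\theta N(u)^2$.
\end{proof}

Lemma~\ref{lem:dim} bounds a dimension by a measure, and Lemma~\ref{lem:loo} bounds a measure by a dimension. Applying them alternately gives the following result.

\begin{theorem}\label{thm:sampling}
Let $p\ge1$. There is a constant $C$, depending only on $Q,C_0,X,X_0$ and $p$, such that the following holds. Let $\HH$ be a mean value space on $X$ with constant $C_0$, and let $x_1,\dots,x_m$ be independent and uniform on $X$, with $m\ge CL^{Q-1}\log^{Q+1}L$. Then, with probability at least $1-L^{-p}$,
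\begin{equation}\label{eqn:sampling}
\max_{X_0}|u|\le\Lambda\Big(\max_{j\le m}|u(x_j)|+\eps\|u\|\Big)\qquad\text{for all }u\in\HH,
\end{equation}
where $\Lambda=\exp(C\log^2L)$.
\end{theorem}
\begin{proof}
\paragraph{1. Parameters} For an integer $R\ge1$, put $w=s_0/(2R+3)$ and
\[
K\define C_1L^{Q-1}w^{-Q}|X| .
\]
Since $K\le CL^{Q-1}R^Q$, we can choose $R=\bigO(\log L)$ so that $2^{-R}K\le L^{-p}$. We use $R$ batches of $m_0=\lceil2K\rceil$ points each, and ignore any further points. The total is $Rm_0=\bigO(L^{Q-1}\log^{Q+1}L)$. For $i=0,\dots,R$ define
\[
N_i(u)^2\define\eps^2\|u\|^2+\sum_{j\le im_0}|u(x_j)|^2,\qquad \sigma_i\define s_0-2iw,\qquad \tau_i\define\big((2K+1)C_2w^{-Q/2}\big)^i .
\]
Point evaluations are bounded on $\HH$, so $N_i$ is equivalent to $\|\cdot\|$. Let $B_i$ be the set of $x\in X_{\sigma_i}$ at which $|u(x)|>\tau_iN_i(u)$ for some $u\in\HH$. It suffices to test $u$ in a countable dense set, so membership in $B_i$ is jointly measurable in $x$ and the sample.

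\paragraph{2. One batch halves the uncontrolled set} Let $i<R$ and condition on the first $i$ batches. Lemma~\ref{lem:dim}, applied to $N_i,\sigma_i,\tau_i$ and $B_i$, gives a space $V$ of dimension $k\le K|B_i|/|X|\le K$ and a map $\Pi$ with
\begin{equation}\label{eqn:rest}
|u-\Pi u|\le\tau'N_i(u)\quad\text{on }X_{\sigma_{i+1}},\qquad \tau'\define C_2w^{-Q/2}\tau_i\ge1 .
\end{equation}
Let $v_1,\dots,v_k$ be a basis of $V$. Put $\varphi=(v_1,\dots,v_k)$ on $X_{\sigma_{i+1}}$ and $\varphi=0$ elsewhere. Apply Lemma~\ref{lem:loo} to $\varphi$ and the next batch, and call the exceptional set $B'$.

Let $x\in X_{\sigma_{i+1}}\setminus B'$. Then $v(x)=\sum_jc_jv(x_j)$ for all $v\in V$, where $\sum_j|c_j|\le k$ and the sum involves only points of the new batch that lie in $X_{\sigma_{i+1}}$. We take $v=\Pi u$ and use~\eqref{eqn:rest} at $x$ and at these points:
\[
|u(x)|\le\tau'N_i(u)+k\big(N_{i+1}(u)+\tau'N_i(u)\big)\le(2K+1)\tau'N_{i+1}(u)=\tau_{i+1}N_{i+1}(u).
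\]
Thus $B_{i+1}\subseteq B'$. The conditional expectation of $|B_{i+1}|$ is therefore at most $k|X|/(m_0+1)\le|B_i|/2$.

\paragraph{3. Conclusion} By step 2, $\E|B_R|\le2^{-R}|X|$. By Markov's inequality, $K|B_R|/|X|<1$ with probability at least $1-2^{-R}K\ge1-L^{-p}$. On this event we apply Lemma~\ref{lem:dim} once more, with $s=\sigma_R=3w$. It gives $V=\{0\}$, and hence
\[
|u(x)|\le C_2w^{-Q/2}\tau_RN_R(u)\qquad\text{for all }u\in\HH\text{ and }x\in X_w\supset X_0 .
\]
Finally $N_R(u)\le(Rm_0)^{1/2}\max_j|u(x_j)|+\eps\|u\|$, and $\tau_R\le L^{CR}\le\exp(C\log^2L)$.
\end{proof}

\subsection{Error estimate and computational cost}
We first turn~\eqref{eqn:sampling} into a bound for a skeleton approximation with inexact data.

\begin{lemma}\label{lem:cross}
Let $\HH_X$ and $\HH_Y$ be mean value spaces on $X$ and $Y$. Suppose that $x_1,\dots,x_m$ satisfy~\eqref{eqn:sampling} for $\HH_X$ and $X_0$, and that $y_1,\dots,y_m$ satisfy it for $\HH_Y$ and $Y_0$, with the same $\Lambda\ge1$. Let $|M|\le C$ on $X\times Y$, with $M(\cdot,y)\in\HH_X$ and $M(x,\cdot)\in\HH_Y$ for all $x\in X$ and $y\in Y$. Fix $x\in X_0$ and $y\in Y_0$. Suppose that
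\[
\vec{f}_i\approx M(x,y_i),\qquad \vec{g}_j\approx M(x_j,y),\qquad \mat{U}_{ji}\approx M(x_j,y_i)
\]
have entrywise errors at most $\gamma\eps$, where $\gamma\ge1$. Then
\[
|M(x,y)-\vec{f}^T\mat{U}_\eps^\dagger\vec{g}|\le Cm\gamma^2\Lambda^2\eps,\qquad \|\vec{f}^T\mat{U}_\eps^\dagger\|_2\le C\sqrt m\,\gamma\Lambda .
\]
\end{lemma}
\begin{proof}
Embed $\HH_X$ in $\ell^\infty_m\oplus L^2(X)$ by $u\mapsto((u(x_j))_j,\eps u)$, with the sum of the two norms. By~\eqref{eqn:sampling} and the Hahn--Banach theorem, evaluation at $x$ extends to a functional of norm at most $\Lambda$. Hence there is a vector $\vec{c}$ with $\|\vec{c}\|_1\le\Lambda$ and
\[
\Big|u(x)-\sum_j\vec{c}_ju(x_j)\Big|\le\Lambda\eps\|u\|\qquad\text{for all }u\in\HH_X .
\]
Let $\vec{d}$ be the corresponding vector for $y$. Applying these estimates to the fibers of $M$ gives
\[
\vec{f}^T=\vec{c}^T\mat{U}+\vec{e}_1^T,\qquad \vec{g}=\mat{U}\vec{d}+\vec{e}_2,\qquad |M(x,y)-\vec{c}^T\mat{U}\vec{d}|\le C\gamma\Lambda^2\eps,
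\]
with $\|\vec{e}_1\|_2,\|\vec{e}_2\|_2\le C\sqrt m\,\gamma\Lambda\eps$. Now
\[
\vec{f}^T\mat{U}_\eps^\dagger\vec{g}-\vec{c}^T\mat{U}\vec{d}=\vec{c}^T(\mat{U}_\eps-\mat{U})\vec{d}+\vec{c}^T\mat{U}\mat{U}_\eps^\dagger\vec{e}_2+\vec{e}_1^T\mat{U}_\eps^\dagger\mat{U}\vec{d}+\vec{e}_1^T\mat{U}_\eps^\dagger\vec{e}_2 .
\]
The matrices $\mat{U}\mat{U}_\eps^\dagger$ and $\mat{U}_\eps^\dagger\mat{U}$ are orthogonal projectors, $\|\mat{U}-\mat{U}_\eps\|_2\le\eps$, and $\|\mat{U}_\eps^\dagger\|_2\le1/\eps$. This proves the first bound. The second follows from $\vec{f}^T\mat{U}_\eps^\dagger=\vec{c}^T\mat{U}\mat{U}_\eps^\dagger+\vec{e}_1^T\mat{U}_\eps^\dagger$.
\end{proof}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:pde}, let $p\ge1$. There are constants $C_t,C_m$ and $C$, depending only on $D,\lambda,X,Y,X_0,Y_0$ and $p$, with the following property. For each medium, with probability at least $1-L^{-p}$ over the points drawn in Algorithm~\ref{alg:main},
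\begin{equation}\label{eqn:main}
\sup_{X_0\times Y_0\times(0,1]}|G-\widehat G|\le\eps\exp(C\log^2L)
\end{equation}
for all real measurements with entrywise errors at most $\eps$. The Tucker ranks of $\widehat G$ are at most $(mn,mn,n)$, where $mn=\bigO(L^D\log^{D+2}L)$ and $n=\bigO(L\log L)$.
\end{theorem}
\begin{proof}
The ranks are evident from the algorithm. In steps 1 and 2, fix $(x,y)\in X\times Y$ and write $g(t)=G(x,y,t)$.

\paragraph{1. From time samples to frequencies} The Bernstein ellipse of parameter $2$ about each interval $[2^j,2^{j+1}]$ lies in the sector $|\arg t|<\pi/4$, where $g$ is bounded by~\eqref{eqn:sector}. Chebyshev interpolation therefore has error at most $CL\,2^{-C_tL}$ on each interval, and $\sum_l|b_l(t)|\le CL$; see~\cite[Chapters 8 and 15]{atap}. On $(0,t_*]$ we have $|g|\le Ce^{-cC_tL}$. For $C_t$ large enough it follows that
\begin{equation}\label{eqn:interp}
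\Big|g(t)-\sum_lg(t_l)b_l(t)\Big|\le C\eps\qquad\text{for }0<t\le P .
\end{equation}
Also $\sum_l|q_{kl}|\le CL$ and $\int_P^\infty e^{-t}|g(t)|\,dt\le C\eps$. So if $|\tilde g_l-g(t_l)|\le\eps$ for all $l$, then
\begin{equation}\label{eqn:forward}
\Big|M_{z_k}(x,y)-\sum_lq_{kl}\tilde g_l\Big|\le CL\eps\qquad\text{for all }k .
\end{equation}

\paragraph{2. From frequencies to time} Since $g(0+)=0$, the function
\[
h(t)=\sum_{j\ge0}e^{-(t+jP)}g(t+jP),\qquad 0\le t\le P,
\]
extends to a continuous function of period $P$. Its Fourier coefficients are $M_{z_k}(x,y)/P$, and they are absolutely summable by~\eqref{eqn:decay}. For $0<t\le1$ we have $|e^th(t)-g(t)|\le Ce^{-P}\le C\eps$. The terms with $|k|>F$ have $|\operatorname{Im}z_k|\ge\pi C_tL^2$, so by~\eqref{eqn:decay} they contribute at most $C\eps$ if $C_t$ is large enough. We now fix $C_t$, and obtain
\begin{equation}\label{eqn:backward}
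\Big|g(t)-\frac1P\sum_{|k|\le F}e^{z_kt}M_{z_k}(x,y)\Big|\le C\eps\qquad\text{for }0<t\le1 .
\end{equation}

\paragraph{3. One sample for all frequencies} By Lemma~\ref{lem:mv}, the solutions of~\eqref{eqn:freq} at the frequencies $z_k$, in $X$ and in $Y$, form $2(2F+1)$ mean value spaces with a common constant. Choose $p'$ so that $2(2F+1)L^{-p'}\le L^{-p}$ for all $L\ge3$, and take $C_m$ from Theorem~\ref{thm:sampling} with $p'$ in place of $p$. With probability at least $1-L^{-p}$, inequality~\eqref{eqn:sampling} holds in all of these spaces. This event does not involve the measurement errors.

\paragraph{4. Assembling the estimates} On that event, let $x\in X_0$ and $y\in Y_0$, and define
\[
(\vec{f}_k)_i=\sum_lq_{kl}\mat{C}_1(x;i,l),\qquad (\vec{g}_k)_j=\sum_lq_{kl}\mat{C}_2(y;j,l).
\]
By~\eqref{eqn:decay} and~\eqref{eqn:forward}, Lemma~\ref{lem:cross} applies to $M_{z_k}$, $\vec{f}_k$, $\vec{g}_k$ and $\mat{U}_k$ with $\gamma=CL$. Thus
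\[
|M_{z_k}(x,y)-\vec{f}_k^T\mat{W}_k\vec{g}_k|\le CmL^2\Lambda^2\eps .
\]
Since the measurements are real,
\[
\widehat G(x,y,t)=\sum_{t_l\le1}b_l(t)\,\re\,\frac1P\sum_{|k|\le F}e^{z_kt_l}\,\vec{f}_k^T\mat{W}_k\vec{g}_k .
\]
By~\eqref{eqn:backward}, the coefficient of $b_l(t)$ is within $CmL^4\Lambda^2\eps$ of $G(x,y,t_l)$. The functions $b_l$ with $t_l>1$ vanish on $(0,1]$. So~\eqref{eqn:interp} bounds the total error by $CmL^5\Lambda^2\eps$, which proves~\eqref{eqn:main}.
\end{proof}

\begin{remark}\label{rem:coef}
The factor $\exp(C\log^2L)$ is $\eps^{-o(1)}$. To reach a small prescribed accuracy $\delta$ it suffices to take $\eps=\delta^2$, which changes only the constants in $m$ and $n$. By the second bound of Lemma~\ref{lem:cross}, $\widehat G(x,\cdot,t)$ is a combination of the fibers in $\mat{C}_2$ whose coefficients have absolute sum at most $\exp(C\log^2L)$. If the source has a time profile $q(t)$, as in~\cite{hoid}, the data are $q*G$, and $q*\widehat G$ approximates them with the bound~\eqref{eqn:main} multiplied by $\|q\|_{L^1(0,1)}$.
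\end{remark}

Table~\ref{tab:cost} lists the costs. In practice the core is applied through the matrices $\mat{W}_k$ and need not be formed. In three dimensions the method uses $L^{2+o(1)}$ experiments and $L^{1+o(1)}$ time points.

\begin{table}[!ht]\centering
\begin{tabular}{|c|c|c|}\hline
Step & Description & Cost\\ \hline
2 & Point source experiments & $2m$\\ \hline
2 & Entries of the subtensor & $m^2n$\\ \hline
4 & Transforms and pseudo-inverses & $\bigO(L^3(m^2n+m^3))$\\ \hline
7 & One source--receiver pair, all time nodes & $\bigO(L^3(mn+m^2))$\\ \hline
\end{tabular}
\caption{Costs of Algorithm~\ref{alg:main}, with $m=\bigO(L^{D-1}\log^{D+1}L)$ and $n=\bigO(L\log L)$.}
\label{tab:cost}
\end{table}

\subsection{Matrix CUR decomposition}
Without the time transform, the same results give CUR decompositions of two kernels.
\begin{enumerate}
\item[(a)] $M$ is a Green's function of $-\nabla\cdot\kappa\nabla+a$ in $\Omega$. The sets $X,Y$ lie in $\Omega$, and $Q=D$.
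\item[(b)] $M$ is the fundamental solution of $\partial_t-\nabla\cdot\kappa(x,t)\nabla$ in $\R^D\times\R$, extended by zero before the time of the source. Here $\kappa$ is measurable in both variables and satisfies the bounds of Section~\ref{sec:pde}. The sets $X,Y$ lie in space-time, and $Q=D+2$.
\end{enumerate}
In both cases $M$ solves the equation in one argument and the adjoint equation in the other, away from the diagonal; see~\cite{aronson} for (b).

\begin{corollary}\label{cor:cur}
In case {\rm(a)} or {\rm(b)}, let $X,Y$ be bounded open sets at a positive distance, with compact subsets $X_0,Y_0$, and let $M$ be scaled so that $|M|\le1$ on $X\times Y$.
\begin{enumerate}
\item There is a kernel of rank $\bigO(L^{Q-1})$ that is within $\eps$ of $M$ on $X_0\times Y_0$.
\item Draw $m=\lceil CL^{Q-1}\log^{Q+1}L\rceil$ independent uniform points from each of $X$ and $Y$. With probability at least $1-L^{-p}$, the skeleton $\vec{f}^T\mat{U}_\eps^\dagger\vec{g}$ of Lemma~\ref{lem:cross}, formed from data with errors at most $\eps$, is within $\eps\exp(C\log^2L)$ of $M$ on $X_0\times Y_0$.
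\end{enumerate}
\end{corollary}
\begin{proof}
By Section~\ref{sec:mv}, the fibers of $M$ lie in mean value spaces. Apply Lemma~\ref{lem:dim} with $N=\eps\|\cdot\|$, $\tau=1$, $B=X$, $s=s_0$ and $w=s_0/3$. The kernel $\Pi M(\cdot,y)$ has rank $\bigO(L^{Q-1})$ and error at most $C\eps$ on $X_0\times Y$. Replacing $\eps$ by $\eps/C$ proves the first part. The second follows from Theorem~\ref{thm:sampling}, with $p+1$ in place of $p$, and Lemma~\ref{lem:cross}.
\end{proof}

\section{Examples and lower bounds}\label{sec:ex}
In the first two examples, $X_0$ and $Y_0$ have nonempty interior and $\eps$ is sufficiently small.

\subsection{Example 1: the heat kernel}
Let $\Omega=\R^D$, $S=1$, $\kappa=\mat{I}$ and $a=0$, so that $G=(4\pi t)^{-D/2}e^{-|x-y|^2/(4t)}$.

\begin{theorem}\label{thm:lower}
For this medium the following statements hold.
\begin{enumerate}
\item A function of Tucker ranks $(r_1,r_2,r_3)$ that is within $\eps$ of $G$ on $X_0\times Y_0\times(0,1]$ has $r_1,r_2\ge cL^D$ and $r_3\ge cL$.
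\item Let $x_1,\dots,x_m\in X$. Suppose that every fiber $G(x,\cdot,t)$ with $x\in X_0$ and $0<t\le1$ is within $\eps$ on $Y_0$ of a finite sum $\sum c_{jl}G(x_j,\cdot,t_l)$, with arbitrary times $t_l>0$ and $\sum|c_{jl}|\le1/\eps$. Then $m\ge cL^{D-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\paragraph{1. A Vandermonde matrix} For fixed $b>0$, let $\mat{V}=(e^{b\alpha\beta/\nu})_{\alpha,\beta=0}^{\nu-1}$. Its nodes $e^{b\beta/\nu}$ lie in $[1,e^b]$, and the nodes with indices $\beta,\beta'$ are at least $b|\beta-\beta'|/\nu$ apart. The entries of $\mat{V}^{-1}$ are the coefficients of the Lagrange polynomials. They are bounded by
\[
\frac{(1+e^b)^{\nu-1}(\nu/b)^{\nu-1}}{\beta!\,(\nu-1-\beta)!}\le\frac{(1+e^b)^{\nu-1}(2\nu/b)^{\nu-1}}{(\nu-1)!}\le e^{C\nu}.
\]
Hence $\sigma_{\min}(\mat{V})\ge e^{-C\nu}$.

\paragraph{2. The ranks} Choose cubes $x_*+[0,h]^D\subset X_0$ and $y_*+[0,h]^D\subset Y_0$. Evaluate $G$ at $t=1/\nu$ and at the points $x_*+h\alpha/\nu$ and $y_*+h\beta/\nu$, for $\alpha,\beta\in\{0,\dots,\nu-1\}^D$. The resulting matrix is the $D$-fold Kronecker power of $\mat{V}$, with $b=h^2/2$, multiplied on both sides by diagonal matrices with entries in $[e^{-C\nu},e^{C\nu}]$. Its smallest singular value is therefore at least $e^{-C\nu}$. For $\nu=\lfloor cL\rfloor$ with $c$ small, this exceeds $2\eps\nu^D$. So every matrix within $2\eps$ of it entrywise has rank $\nu^D$, which gives $r_1,r_2\ge\nu^D$.

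The values of $|x-y|^2$ on $X_0\times Y_0$ contain an interval $[\xi_0,\xi_0+4b]$. Choose pairs with $|x-y|^2=\xi_0+4b(\nu-1-\beta)/\nu$, and times $1/(\nu+\alpha)$, for $\alpha,\beta=0,\dots,\nu-1$. This gives the matrix $\mat{V}$ up to diagonal factors of the same kind. Hence $r_3\ge cL$.

\paragraph{3. The sources} The function $\xi\mapsto(4\pi t)^{-D/2}e^{-\xi/(4t)}$ is analytic and bounded on $\re\xi\ge\dist(X,Y)^2/2$, uniformly in $t>0$. On the range of $|x-y|^2$ it is therefore within $\eps^2$ of a polynomial of degree at most $CL$. Under the hypothesis of part 2, every fiber $G(x,\cdot,t)$ is then within $2\eps$ on $Y_0$ of the span of the functions $|x_j-y|^{2k}$, with $j\le m$ and $k\le CL$. This span has dimension at most $CmL$. By step 2, $CmL\ge cL^D$.
\end{proof}

By Remark~\ref{rem:coef}, Algorithm~\ref{alg:main} with exact data gives a representation of the kind in part 2, with the right side of~\eqref{eqn:main} in the role of $\eps$. Part 2 says nothing about methods that first reconstruct the medium and then simulate the data.

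\subsection{Example 2: harmonic and caloric functions}
The exponent $Q-1$ in Theorem~\ref{thm:sampling} cannot be lowered for any choice of points. Write $x=(x',x_D)$, and consider the span of
\[
e^{\mathrm{i}\xi\cdot x'+|\xi|x_D}\qquad\text{or of}\qquad e^{\mathrm{i}\xi\cdot x'+\mathrm{i}\omega t+x_D\sqrt{|\xi|^2+\mathrm{i}\omega}},
\]
where $\xi\in(2\pi/h)\mathbb{Z}^{D-1}$, $\omega\in(2\pi/h)\mathbb{Z}$, $|\xi|\le\nu$ and $|\omega|\le\nu^2$. These functions solve the Laplace equation and the heat equation, respectively, and the span has dimension at least $c\nu^{Q-1}$. Fix $h$ so small that a slice $x_D=\text{const}$ of $X_0$ contains a full period cell. Orthogonality on that cell bounds every coefficient of an element $u$ by $e^{C\nu}\max_{X_0}|u|$, so $\|u\|\le e^{C\nu}\max_{X_0}|u|$. For some $\nu\le Cm^{1/(Q-1)}$, a nonzero element vanishes at any $m$ given points. Then~\eqref{eqn:sampling} forces $e^{C\nu}\Lambda\eps\ge1$, and hence $m\ge cL^{Q-1}$.

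A regular grid does strictly worse than random points. For $h\le1$, the harmonic function $e^{\pi x_1/h}\sin(\pi x_2/h)$ vanishes on $h\mathbb{Z}^D$ and satisfies $\|u\|\le e^{C/h}\max_{X_0}|u|$. So~\eqref{eqn:sampling} can hold for this grid only if $1/h\ge cL$, which requires $cL^D$ points.

\subsection{Example 3: the five-way tensor}
In~\cite{hoid} the sources lie on the plane $x_3=2$ in $\R^3$, the receivers lie on the plane $y_3=0$, and the data are also reshaped so that each planar coordinate is a separate mode. Theorem~\ref{thm:main} applies to the three-way tensor in this geometry, with $X$ and $Y$ neighborhoods of the two planar patches. The five-way tensor, however, need not have polylogarithmic ranks.

For small $\eta>0$ define the Lipschitz functions
\[
\psi(x_1,x_2)=\eta\sum_{j\ge1}j^{-3}\cos(j\pi x_1)\cos(j\pi x_2),\qquad \phi=\sqrt{4-\log(1+\psi)}-2 .
\]
Let $\chi$ be smooth and supported in $(1,3)$, with $\chi(2)=1$. The map
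\[
\Phi(x)=\big(x_1,\;x_2,\;x_3+\phi(x_1,x_2)\chi(x_3)\big)
\]
is bi-Lipschitz. With $\mat{J}$ its Jacobian matrix, take $S=\det\mat{J}$, $\kappa=S\,\mat{J}^{-1}\mat{J}^{-T}$ and $a=0$. The contrast of this medium tends to $1$ as $\eta\to0$. By a change of variables, its Green's function is the heat kernel evaluated at $(\Phi(x),\Phi(y),t)$. In particular
\[
G\big((x_1,x_2,2),0,1/4\big)=\pi^{-3/2}e^{-4}\,e^{-x_1^2}\,e^{-x_2^2}\,\big(1+\psi(x_1,x_2)\big).
\]
On $[-1,1]^2$ the kernel $1+\psi$ has the singular values $2$ and $\eta j^{-3}$, for $j\ge1$. Every approximation of rank $r$ in the variable $x_1$ therefore has $L^2$ error at least $c\eta r^{-5/2}$. Accuracy $\eps$ in the maximum norm thus requires rank at least $c(\eta/\eps)^{2/5}$.

\section{Conclusions}
For diffusion in a rough, time-independent medium, the data between separated interior regions have an interpolatory decomposition whose fibers can be chosen at random before anything is measured. The number of sources is $\log^{D-1}(1/\eps)$ up to powers of $\log\log(1/\eps)$, and no stable representation by fibers can use a smaller power in general. The only property of the spatial equation that the sampling argument uses is the mean value inequality.

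Several questions remain. We do not know how many of the factors $\log L$ are necessary. Our sources are drawn from open sets, so sources that are confined to a surface or to the boundary of the domain are not covered. The fibers must be measured at every position at which the data are wanted. Finally, the constants are not optimized and we report no numerical experiments, so the practical size of $m$ remains to be determined.

\end{document}
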